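# Exact Last-Iterate Exponents for Optimistic Matrix Multiplicative Weights in Quantum Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Vlatakis-Gkaragkounis and Xiong gave a game with a unique, strictly complementary equilibrium on which optimistic matrix multiplicative weights updates (OMMWU) have last-iterate distance $\Theta(1/t)$ and duality gap $\Theta(1/t^2)$ for every step size. We ask whether a constant step size can change such exponents, and show that it can.

First, for every game with a unique, strictly complementary equilibrium and every step size $0<\eta<1/2$, the gap, relative entropy and squared distance are $O(t^{-\theta})$. Here $\theta=\min\{1,\frac12+\eta\mu\}$, and $\mu$ is an explicit eigenvalue of the game. Second, if $\eta\mu<1/2$ and a nonresonance condition holds, this exponent is exact from almost every initialization. The error then oscillates like $t^{-1/4-\eta\mu/2}\cos(2\sqrt{\eta\mu t}+\varphi)$. Finally, this behavior occurs from the maximally mixed state on an open set of qutrit–qubit games. In these games, every sufficiently late iterate has a larger gap than the running average.

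## 1 Introduction

In a quantum zero-sum game, two players choose density matrices and receive opposite bilinear payoffs. A player can deviate from a singular equilibrium by changing the state within its support or by rotating the support. OMMWU corrects the first kind of error at constant speed, and the second at a speed that decays with time. We determine the convergence rate when the two kinds of error drive each other.

### 1.1 Prior works and a motivating question

Vasconcelos et al. [VVM+25] proved that the average iterate of OMMWU has gap $O(1/t)$. In classical games with a unique equilibrium, the last iterate does much better: it converges geometrically [WLZL21]. Lazarsfeld et al. [LBP+26] sharpened this rate for interior equilibria. For quantum games, [SVX25] proves geometric convergence of Euclidean methods when a full-rank equilibrium exists, and rules out a last-iterate rate for OMMWU that is uniform over games.

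The closest work is [SVX26]. It solves OMMWU on one game with a qubit per player and a unique, strictly complementary, pure equilibrium. Distance, relative entropy and gap decay with exponents $1$, $1$ and $2$, and the step size affects only the constants. The cause is slow eigenvector rotation, a motion studied earlier in continuous time in [LMB23]. In this example the last iterate still has a smaller gap than the average.

We know of no last-iterate rate for unregularized OMMWU that covers general games with a singular, strictly complementary equilibrium. For other Bregman methods, the boundary exponents of [AIMM24] are governed by the local geometry of the regularizer. This suggests the following question.

> *Under uniqueness and strict complementarity, are the exponents of the one-qubit example universal? Or can the constant step size change the exponent?*

### 1.2 Our contributions

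Call a game *regular* if its equilibrium $\Psi^*$ is unique and strictly complementary. Section 2.2 associates with it a number $\mu\in(0,\infty]$, which is finite whenever the two equilibrium states have different ranks.

**A rate for every regular game.** From every positive definite initialization, the gap, relative entropy and squared distance are $O(t^{-\theta})$, where
$$\theta=\min\{1,\ \tfrac12+\eta\mu\}.\tag{1.1}$$
If $\mu=\infty$, all three rates of [SVX26] hold as upper bounds. This case includes every regular game with one qubit per player (Theorem 4.1).

**The exponent is exact.** For nonresonant games with $\eta\mu<1/2$ and almost every initialization,
$$\Psi_t=\Psi^*+\sqrt{2c}\;t^{-\frac14-\frac{\eta\mu}2}\left(\cos\big(2\sqrt{\eta\mu t}+\varphi\big)\,k_1+o(1)\right).\tag{1.2}$$
Here $c>0$, and $k_1$ is an explicit direction (Theorem 5.1). Reaching gap $\varepsilon$ even once takes $\Omega(\varepsilon^{-4/(3+2\eta\mu)})$ iterations. Staying below $\varepsilon$ takes $\Theta(\varepsilon^{-2/(1+2\eta\mu)})$ iterations. The average needs only $O(1/\varepsilon)$.

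**Robust examples from the maximally mixed state.** For each $\eta$, every $\theta\in(1/2,1)$ is attained by an explicit qutrit–qubit game from the maximally mixed state. The law (1.2) survives all small perturbations of the payoff (Theorem 5.3). Hence $1/2$ is the best gap exponent valid for all regular games, and $1/4$ is the best distance exponent.

### 1.3 Our techniques

**Rotation acts as a weakening spring.** The following heuristic explains (1.1). Suppose Bob deviates by $x$ in a direction that Alice cannot exploit within her support. She accumulates an off-diagonal score $p$, but her support rotates by only about $p/(\eta t)$. In suitable units,
$$\dot x=\sqrt\mu\,p/t,\qquad \dot p=-\eta\sqrt\mu\,x .$$
The solutions $x$ are Bessel functions of $2\sqrt{\eta\mu t}$, with amplitude $t^{-1/4}$. Optimism removes a fraction $\omega^2$ of the energy of an oscillation of frequency $\omega$ in each round. Since $\omega^2=\eta\mu/t$, this multiplies the energy by $t^{-\eta\mu}$.

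**The slow variables form a damped Hamiltonian system.** A Schur complement expands the matrix exponential near the singular equilibrium. We then eliminate the rapidly contracting variables. A Lyapunov function for the remaining system gives the upper bound, and a normal form gives (1.2). Running the estimates for complex scores shows that $c$ is analytic in the initialization, so one initialization with $c>0$ suffices.

The use of score matrices to expose rotation follows [SVX26]. The energy inequality is the usual one for optimistic mirror descent [RS13], and the Hamiltonian view of learning appears in [BP19, LBP+26]. Averaging and normal forms are classical [SVM07]. Bessel oscillations also arise for Nesterov's method [SBC16]. Exponents that depend on the step size are familiar for steps proportional to $1/t$ [Chu54]; here the step size is constant.

## 2 Preliminaries and Notations

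### 2.1 Games and optimistic updates

Alice minimizes and Bob maximizes $f(\alpha,\beta)=\operatorname{Tr}[U(\alpha\otimes\beta)]$ over density matrices of arbitrary finite dimensions. The observable $U$ is Hermitian with $\|U\|_{\rm op}\le1$. Let $A(\beta)$ and $B(\alpha)$ be the two gradients, and put $F(\alpha,\beta)=(A(\beta),-B(\alpha))$. The linear map $F$ is skew-adjoint. The duality gap is $G(\Psi)=\max_{\Psi'}\langle -F\Psi,\Psi'\rangle$.

Matrix operations on pairs are componentwise. Inner products, relative entropies $S$ and log-partition functions are summed over the players. We write $\|\cdot\|$ for the Frobenius norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the Euclidean combinations of the two trace norms and of the two operator norms. Thus $\|Fe\|_\infty\le\|e\|_1$, and Pinsker's inequality reads $S(\Psi\|\Psi')\ge\frac12\|\Psi-\Psi'\|_1^2$.

Throughout, the game is regular, with equilibrium $\Psi^*=(\alpha^*,\beta^*)$, value $v_*$ and slacks
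$$W=(W_A,W_B)=(A(\beta^*)-v_*I,\ v_*I-B(\alpha^*)).$$
Split each player's space into the equilibrium support (index $0$) and its orthogonal complement (index $1$, possibly empty). Strict complementarity means that
$$\Psi^*=\operatorname{diag}(\rho_*,0),\qquad W=\operatorname{diag}(0,w),\qquad \rho_*\succ0,\quad w\succ0 .$$

Fix $0<\eta<1/2$ and let $\Lambda(H)=e^H/\operatorname{Tr}e^H$. Starting from $\widehat\Psi_0=\Psi_0\succ0$, OMMWU performs
$$\Psi_{t+1}=\Lambda(\log\widehat\Psi_t-\eta F\Psi_t),\qquad \widehat\Psi_{t+1}=\Lambda(\log\widehat\Psi_t-\eta F\Psi_{t+1}).$$
Write $\Psi_t=\Lambda(H_t)$, $e_t=\Psi_t-\Psi^*$ and $\Psi_{-1}=\Psi_0$. Up to scalar matrices, the *scores* $H_t$ satisfy
$$H_{t+1}=H_t-\eta W-\eta F(2e_t-e_{t-1}),\tag{2.1}$$
and $H_t-\eta F(\Psi_t-\Psi_{t-1})$ is a score of $\widehat\Psi_t$.

We abbreviate $S_t=S(\Psi^*\|\Psi_t)$ and $\Delta a_t=a_{t+1}-a_t$. A superscript $+$ denotes the Moore–Penrose inverse. Implicit constants may depend on the game, the step size and the initialization, unless uniformity is stated.

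### 2.2 The exponent of a game

Let $\mathcal F$ be the space of pairs of traceless Hermitian matrices supported in the $00$ blocks. Let $\mathcal R$ be the space of Hermitian pairs supported in the off-diagonal blocks. Give them the Euclidean norms
$$\|k\|_{\mathcal F}^2=\frac{d^2}{ds^2}\Big|_{s=0}S(\rho_*+sk_{00}\|\rho_*),\qquad \|V\|_{\mathcal R}^2=2\langle\rho_*^{-1},V_{01}wV_{10}\rangle .$$
The deviations that the opponent cannot exploit within the equilibrium support form the subspace
$$\mathcal K=\{k\in\mathcal F:\ \langle k',Fk\rangle=0\text{ for all }k'\in\mathcal F\}.$$
If the equilibrium ranks are $r_A$ and $r_B$, then $F$ pairs spaces of dimensions $r_A^2-1$ and $r_B^2-1$. Hence $\dim\mathcal K\ge|r_A^2-r_B^2|$.

Let $\mu_1\le\dots\le\mu_d$ be the eigenvalues, relative to $\|\cdot\|_{\mathcal F}^2$, of the quadratic form
$$k\longmapsto 2\big\langle\Psi^*,(Fk)W^+(Fk)\big\rangle\qquad(k\in\mathcal K),\tag{2.2}$$
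with orthonormal eigenvectors $k_1,\dots,k_d$. Set $\mu=\mu_1$, or $\mu=\infty$ if $\mathcal K=0$, and define $\theta$ by (1.1). The game is *nonresonant* if the $\mu_j$ are distinct and $\sqrt{\mu_i}+\sqrt{\mu_j}\ne\sqrt{\mu_l}$ for all $i,j,l$.

### 2.3 Coordinates

Choose orthonormal bases $(E_i)$ of $\mathcal F$ and $(R_j)$ of $\mathcal R$, and identify these spaces with their coordinates. Every error $e=\Psi-\Psi^*$ has a unique expression
$$e=\sum_i x_iE_i+\sum_j v_jR_j+\operatorname{diag}(-\operatorname{Tr}[\nu]\rho_*,\ \nu),\qquad \nu=\Psi_{11}.$$
Define $g_i=\langle E_i,Fe\rangle$ and $g'_j=\langle R_j,Fe\rangle$. There are fixed matrices $C,J,J'$, with $J$ and $J'$ skew-symmetric, such that
$$g=Jx-C^{\mathsf T}v+O(\|\nu\|),\qquad g'=Cx+J'v+O(\|\nu\|).\tag{2.3}$$
We have $\mathcal K=\ker J$. Pinsker's inequality gives $\|k\|_1\le\|k\|_{\mathcal F}$, so $\|J\|_{\rm op}\le1$. Let $\Pi$ be the orthogonal projection onto $\mathcal K$, and write $x^\perp=x-\Pi x$ and $C_0=C|_{\mathcal K}$.

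The functional $\langle H,\cdot\rangle$ on $\mathcal R$ is represented by $V_{10}=w^{-1}H_{10}\rho_*$. Therefore
$$\sum_j\langle R_j,H\rangle^2=2\langle\rho_*,H_{01}w^{-1}H_{10}\rangle.\tag{2.4}$$
In particular, the $\mu_j$ are the eigenvalues of $C_0^{\mathsf T}C_0$.

The second part of the next lemma is an error bound of the kind proved in [Stu00].

**Lemma 2.1 (Consequences of regularity).**

1. There are matrices $L_0,L_1$ with $L_0J+L_1C=I$. In particular, $\mu>0$.
2. For states near $\Psi^*$, we have $G(\Psi)\asymp|g|+\|e\|^2+\|\nu\|$.

*Proof.* Put $\widetilde W=W+Fe$. Then
$$\langle\alpha^*,\widetilde W_A\rangle=-\langle W_B,\beta\rangle,\qquad \langle\beta^*,\widetilde W_B\rangle=-\langle W_A,\alpha\rangle,\tag{2.5}$$
and $G=-\lambda_{\min}(\widetilde W_A)-\lambda_{\min}(\widetilde W_B)$. Both terms are nonnegative by (2.5).

Suppose that $e\in\mathcal F$ is small and $Jx=Cx=0$. Then $\Psi^*+e$ is a state, $\widetilde W_{10}=0$, and each $\widetilde W_{00}$ is scalar. These scalars vanish by (2.5). Hence $\widetilde W\succeq0$ and $G=0$, so uniqueness forces $e=0$. This proves the first claim.

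By (2.5) and positivity of $\Psi$,
$$G\ge\langle W,\Psi\rangle\asymp\|\nu\|\gtrsim|v|^2.\tag{2.6}$$
The matrices $\widetilde W+GI$ are positive semidefinite and have expectation at most $G$ in the equilibrium states. Their $00$ blocks are thus $O(G)$, and their off-diagonal blocks are $O(\sqrt G)$. So $g=O(G)$ and $g'=O(\sqrt G)$, and the first claim gives $x=O(\sqrt G)$.

Conversely, $\widetilde W_{00}=O(|g|+\|\nu\|)$ by (2.5), while $\widetilde W_{10}=O(\|e\|)$ and $\widetilde W_{11}\succeq w/2$. A Schur complement gives the upper bound on $G$. ∎

We normalize every score by adding scalars so that $\tilde u=H_{00}-\log\rho_*$ has zero expectation in $\rho_*$ for each player. Put $u_i=\langle E_i,\tilde u\rangle$ and $p_j=\langle R_j,H\rangle$. At time $t$, write $\tau=\eta t$, $q=p/\sqrt\tau$ and
$$H=\begin{pmatrix}\log\rho_*+\tilde u&\sqrt\tau\,\tilde q_{01}\\ \sqrt\tau\,\tilde q_{10}&-\tau(w+M)\end{pmatrix}.$$
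Here $\tilde u$ and $\tilde q$ are linear functions of $u$ and $q$. Let $n_t=|(u_t,q_t)|$. For a fixed linear map $\ell$, the recurrence (2.1) becomes
$$\Delta u_t=-\eta(2g_t-g_{t-1}),\qquad \Delta p_t=-\eta(2g'_t-g'_{t-1}),\qquad \Delta(tM_t)=\ell(2e_t-e_{t-1}).\tag{2.7}$$
Consequently, $\chi_t=-(L_0u_t+L_1p_t)/\eta$ satisfies
$$\Delta\chi_t=2x_t-x_{t-1}+O\big(|v_t|+|v_{t-1}|+\|\nu_t\|+\|\nu_{t-1}\|\big).\tag{2.8}$$

We will also allow complex, non-Hermitian scores. All linear maps are then extended complex-linearly, and the dot product is bilinear.

## 3 The Effective Dynamics of OMMWU

### 3.1 The exponential near a singular equilibrium

For real $(u,q)$, define
$$\Phi(u,q)=\log\operatorname{Tr}\exp\big(\log\rho_*+\tilde u+\tilde q_{01}w^{-1}\tilde q_{10}\big),\qquad \phi(u)=\Phi(u,0).$$
By the Gibbs variational principle, $\phi$ is the Legendre transform of $k\mapsto S(\rho_*+k_{00}\|\rho_*)$. Hence $\phi(u)=\frac12|u|^2+O(|u|^3)$, and $\nabla^2\phi\succ0$ everywhere. By (2.4),
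$$\Phi(u,q)=\tfrac12|q|^2+\phi(u+\Gamma(q))$$
for a quadratic map $\Gamma$. Thus $\nabla^2\Phi(0)=I$, and on bounded real sets
$$\Phi\asymp|u|^2+|q|^2,\qquad q\cdot\partial_q\Phi\gtrsim|q|^2.\tag{3.1}$$
For the second bound, note that $q\cdot\partial_q\Phi$ is twice the expectation of $\tilde q_{01}w^{-1}\tilde q_{10}$ in a uniformly positive definite state.

**Lemma 3.1 (Expansion of the state).** Fix a closed real ball of values $(u,q)$. On a complex neighborhood of this ball and of $(M,\sigma)=(0,0)$, there is a holomorphic function $\mathcal L(u,q,M,\sigma)$ with the following properties.

1. The difference $\mathcal L-\Phi$ is even in $q$. It vanishes when $q=0$ and when $(M,\sigma)=0$.
2. For $\sigma=1/\tau$, up to errors that are exponentially small in $t$,
$$x=\partial_u\mathcal L,\qquad \sqrt\tau\,v=\partial_q\mathcal L,\qquad \nu=O(|q|^2/t).$$
For Hermitian $H$, also $S(\Psi^*\|\Lambda(H))=\mathcal L$ up to such an error.

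*Proof.* Treat each player separately. Choose a circle enclosing the spectra of the matrices in the definition of $\Phi$ on the ball. Schur's formula gives $\det(s-H)=\det(s+\tau(w+M))\,\mathsf d(s)$, where
$$\mathsf d(s)=\det\big(s-H_{00}-\tilde q_{01}(w+M+\sigma s)^{-1}\tilde q_{10}\big).$$
On a small neighborhood, Rouché's theorem shows that $\mathsf d$ has exactly $\operatorname{rank}\rho_*$ zeros inside the circle. Since $H/\tau$ is close to $-W$, the other eigenvalues of $H$ have real part below a negative multiple of $t$. Hence $\operatorname{Tr}e^H$ is exponentially close to
$$\frac1{2\pi i}\oint e^s\,\frac{\mathsf d'(s)}{\mathsf d(s)}\,ds .$$
This integral is close to a positive number. Let $\mathcal L$ be its logarithm. The first claim follows from the formula for $\mathsf d$.

The gradient of $\log\operatorname{Tr}e^H$ is $\Lambda(H)$. Its derivatives in $u$, $q$ and $M$ are therefore $x$, $\sqrt\tau v$ and $-\tau\nu$. Cauchy's estimates on a smaller neighborhood control the derivatives of the error, and the first claim gives $\partial_M\mathcal L=O(|q|^2)$. Finally, our normalization gives $S(\Psi^*\|\Lambda(H))=\log\operatorname{Tr}e^H$. ∎

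We take the neighborhood convex. We omit the exponentially small errors, which the polynomial error terms below absorb. With $m=\|M\|+1/t$, the lemma gives
$$\mathcal L=\Phi+O(|q|^2m),\qquad x=\partial_u\Phi+O(|q|^2m),\qquad \sqrt\tau\,v=\partial_q\Phi+O(|q|m).\tag{3.2}$$

We also need increments along a run in this neighborhood. Put
$$\bar q_t=|q_t|+|q_{t+1}|+t^{-1/2},\qquad \epsilon_t=\bar q_t|\Delta q_t|+\bar q_t^2/t .$$
By (2.7), $\Delta M_t=O(1/t)$ and
$$|\Delta q_t|\lesssim t^{-1/2}(\|e_t\|+\|e_{t-1}\|)+|q_t|/t.\tag{3.3}$$
Integrating the derivatives of $\mathcal L$ along the segment between times $t$ and $t+1$ gives
$$\Delta x_t=\mathcal A_t\Delta u_t+O(\epsilon_t),\qquad |\Delta v_t|+\|\Delta\nu_t\|\lesssim t^{-1/2}|\Delta u_t|+\epsilon_t.\tag{3.4}$$
Here $\mathcal A_t=I+O(n_t+n_{t+1})$ is the mean of $\partial_u^2\mathcal L$ on the segment. We used $\partial_q\partial_u\mathcal L=O(|q|)$, and that the derivatives of $\mathcal L$ in $M$ and $\sigma$ vanish to second order at $q=0$.

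### 3.2 A preliminary rate

**Lemma 3.2.** For every $\Psi_0\succ0$, we have $M_t\to0$ and $n_t=O(t^{-b})$ for some $b>0$.

*Proof.* **Step 1: Derive the energy inequality.** Let $s_t=S(\Psi_t\|\widehat\Psi_t)$ and $s'_t=S(\Psi_{t+1}\|\widehat\Psi_t)$. For any state $\Psi'$, the auxiliary update gives
$$S(\Psi'\|\widehat\Psi_{t+1})-S(\Psi'\|\widehat\Psi_t)=\eta\langle F\Psi_{t+1},\Psi'\rangle+s_{t+1}-s'_t .$$
Pinsker's inequality gives $\|\Delta\Psi_t\|_1^2\le4(s_t+s'_t)$. Its dual form $S(\Lambda(H)\|\Lambda(H'))\le\frac12\|H-H'\|_\infty^2$ gives $s_{t+1}\le\frac12\eta^2\|\Delta\Psi_t\|_1^2$. Therefore
$$\Delta\big(S(\Psi'\|\widehat\Psi_t)+s_t\big)\le\eta\langle F\Psi_{t+1},\Psi'\rangle-(\tfrac14-\eta^2)\|\Delta\Psi_t\|_1^2.\tag{3.5}$$
In particular, $\mathcal E_t=S(\Psi^*\|\widehat\Psi_t)+s_t$ satisfies
$$\mathcal E_t-\mathcal E_{t+1}\gtrsim\langle W,\Psi_{t+1}\rangle+\|\Delta\Psi_t\|^2.\tag{3.6}$$
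Since $S(\Psi'\|\Lambda(H))$ is Lipschitz in $H$, we also have $|\mathcal E_t-S_t|\lesssim\|\Delta\Psi_{t-1}\|$.

**Step 2: Enter the domain of Lemma 3.1.** Summing (3.5) shows that the average iterate has gap $O(1/t)$. By uniqueness, the average converges to $\Psi^*$. Hence $H_t=-\eta tW+o(t)$ and $M_t\to0$.

The matrices $-\log\Psi_t$ are positive semidefinite and have norm $O(t)$. Their $00$ blocks are bounded because $S_t$ is bounded. Their off-diagonal blocks are therefore $O(\sqrt t)$. Thus $n_t$ is bounded. For large $t$, Lemma 3.1 applies and $\mathcal A_t$ is uniformly positive definite.

**Step 3: Add a cross term.** Define $\delta_t>0$ by $\delta_t^2=\mathcal E_{t-1}-\mathcal E_{t+1}+t^{-2}$, so that $\delta_t\le t\delta_t^2$. By (3.6), $\Delta\Psi_{t-1}$ and $\Delta\Psi_t$ are $O(\delta_t)$. By (3.6), (2.6), (3.1) and (3.2), so are $v_s$, $\nu_s$ and $q_s/\sqrt t$ for $s=t,t+1$.

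Equations (3.3) and (3.4) now give $\Delta u_t=O(\delta_t)$. Equation (2.8) gives $\Delta\chi_t=x_t+O(\delta_t)$. Moreover, $|\chi_{t+1}|\lesssim1+\sqrt t\,|q_{t+1}|\lesssim t\delta_t$. Hence
$$\Delta(u_t\cdot\chi_t)=u_t\cdot x_t+O(t\delta_t^2).$$
Since $|q_t|^2\lesssim t\delta_t^2$, we have $x_t=\nabla\phi(u_t)+O(t\delta_t^2)$ and $\mathcal E_t=\phi(u_t)+O(t\delta_t^2)$. Convexity gives $\phi(u)\le u\cdot\nabla\phi(u)$, so
$$\mathcal E_t\le\Delta(u_t\cdot\chi_t)+O(t\delta_t^2).$$
Sum over $T<t<2T$ and use $u_t\cdot\chi_t=O(\sqrt t)$. Since $\mathcal E_t$ is nonincreasing, some constant $K$ satisfies
$$\mathcal E_{2T}\le K(\mathcal E_T-\mathcal E_{2T})+KT^{-1/2}.$$
Thus $\mathcal E_{2T}\le\frac K{K+1}\mathcal E_T+T^{-1/2}$, and $\mathcal E_t$ decays polynomially. So does $n_t^2\lesssim\mathcal E_t+\delta_t$. ∎

### 3.3 Eliminating the fast variables

Fix $0<b<1/2$. A *run from time $T$* is a possibly complex sequence $(H_t)_{t\ge T-1}$ satisfying (2.1) for $t\ge T$. It is *$b$-prepared at $T$* if
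$$n_t<t^{-b},\qquad\|M_t\|<t^{-1/2-b},\qquad|g_t^\perp|<t^{-1/2-2b}\qquad(t=T-1,T).$$

**Lemma 3.3 (Fast variables).**

1. Let $T$ be large, let a run be $b$-prepared at $T$, and suppose that $n_t\le t^{-b}$ on $[T,T']$. On this interval,
$$M_t=O(t^{-1/2-b}),\qquad g_t^\perp=O(t^{-1/2-2b}),\qquad |\Delta u_t|+|\Delta q_t|=O(t^{-1/2-b}).$$
The constants, and the threshold for $T$, depend only on the game, $\eta$ and $b$.
2. An OMMWU run with $n_t=O(t^{-b'})$ for some $b'>b$ is $b$-prepared at every large time.

*Proof.* As long as $n_t\le t^{-b}$ and $M_t$ is small, (3.2), (3.3) and (2.3) give
$$e_t=O(t^{-b}),\quad v_t,\ \Pi g_t,\ \Delta q_t=O(t^{-1/2-b}),\quad \nu_t=O(t^{-1-2b}),\quad\epsilon_t=O(t^{-1/2-2b}).$$
By (2.7) and (2.8), the increments of $tM_t-\ell(\chi_t)$ are $O(t^{-1/2-b})$. Since $\chi_t=O(t^{1/2-b})$,
$$t\|M_t\|\le T\|M_T\|+O(t^{1/2-b}).\tag{3.7}$$
Together with $\Delta M_t=O(1/t)$, this keeps $M_t$ small by induction.

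Equations (2.3), (2.7) and (3.4) give
$$g^\perp_{t+1}=g_t^\perp-\eta J(2g_t^\perp-g_{t-1}^\perp)+O\big((n_t+n_{t+1}+t^{-1/2})(|g_t|+|g_{t-1}|)+\epsilon_t\big).\tag{3.8}$$
On $\mathcal K^\perp$, the eigenvalues of $\eta J$ are $i\omega$ with $0<|\omega|<1/2$. The roots of the characteristic polynomial $s^2-(1-2i\omega)s-i\omega$ have squared moduli
$$\tfrac12\big(1\pm\sqrt{1-4\omega^2}\big)<1 .$$
So the linear part of (3.8) contracts a suitable norm on pairs $(g_t^\perp,g_{t-1}^\perp)$. The error is $o(1)$ times this norm, plus $O(t^{-1/2-2b})$. Hence, for some $\varrho<1$,
$$|g_t^\perp|\lesssim\varrho^{t-T}(|g_T^\perp|+|g_{T-1}^\perp|)+t^{-1/2-2b}.\tag{3.9}$$
These bounds and (2.7) prove the first claim. For the second, recall that $M_t\to0$. Apply (3.7) and (3.9) from a fixed large time, with an exponent strictly between $b$ and $\min\{b',1/2\}$. ∎

The slow variable is $z=(\kappa,q)$, where $\kappa=\Pi u$. Since $\nabla^2\Phi(0)=I$, the equation $\partial_{u^\perp}\Phi=0$ has a local analytic solution $u^\perp=\psi(z)=O(|z|^2)$. Define
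$$\mathcal H(z)=\Phi(\kappa+\psi(z),q)=\tfrac12z\cdot z+O(|z|^3).$$
This function is even in $q$. Put $h_t=\sqrt{\eta/t}$ and
$$N=\begin{pmatrix}0&C_0^{\mathsf T}\\-C_0&0\end{pmatrix},\qquad \widetilde J=J'+CJ^+C^{\mathsf T},\qquad D=\eta N^2-\begin{pmatrix}0&0\\0&\frac12I+\widetilde J\end{pmatrix}.$$
Both $N$ and $\widetilde J$ are skew-symmetric.

**Lemma 3.4 (Slow variables).** In the setting of Lemma 3.3(1), and with the same uniformity, $u_t^\perp=\psi(z_t)+O(t^{-1/2-b})$. For $T+2\le t\le T'$,
$$\Delta z_t=h_tN\nabla\mathcal H(z_t)+\frac1tDz_t+r_t,\qquad r_t=O(t^{-1-2b}).\tag{3.10}$$

*Proof.* **Step 1: Compute the force.** By (2.3) and Lemma 3.3,
$$x_t^\perp=J^+C^{\mathsf T}v_t+O(t^{-1/2-2b})=O(t^{-1/2-b}).$$
Thus $\partial_{u^\perp}\Phi=O(t^{-1/2-b})$ by (3.2), which gives the estimate for $u_t^\perp$. The mixed derivatives $\partial_z\partial_{u^\perp}\Phi$ are $O(t^{-b})$. Applying (3.2) again, we obtain
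$$(\Pi x_t,\sqrt\tau\,v_t)=\nabla\mathcal H(z_t)+O(t^{-1/2-2b}).$$
Substituting both displays into (2.3), we find that $\xi_t=(-\eta\Pi g_t,-h_tg'_t)$ satisfies
$$\xi_t=h_tN\nabla\mathcal H(z_t)-\frac1t(0,\widetilde Jq_t)+\xi'_t,\qquad \xi'_t=O(t^{-1-2b}).\tag{3.11}$$

**Step 2: Expand the optimistic correction.** Let $\bar z$ and $\bar\xi$ be the maxima of $|z_s|$ and $|\xi'_s|$ over $t-3\le s\le t$. Equation (2.7) and the scaling $q_t=p_t/\sqrt{\eta t}$ give
$$\Delta z_t=2\xi_t-\xi_{t-1}-\frac1{2t}(0,q_t)+O(t^{-3/2}\bar z+\bar\xi).\tag{3.12}$$
The same formula at the two preceding times shows that $\Delta z_{t-1}$ and $\Delta z_{t-2}$ are $O(h_t\bar z+\bar\xi)$. By (3.11), each of $\xi_{t-1}$ and $\xi_{t-2}$, and hence $\Delta z_{t-1}$, equals
$$h_tNz_t+O(h_t\bar z^2+\bar z/t+\bar\xi).$$
Since $\nabla^2\mathcal H=I+O(\bar z)$, it follows that
$$\xi_t-\xi_{t-1}=h_t^2N^2z_t+O(t^{-1}\bar z^2+t^{-3/2}\bar z+\bar\xi).$$
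Inserting this into (3.12) proves (3.10), with
$$|r_t|\lesssim\bar\xi+t^{-1}\bar z^2+t^{-3/2}\bar z.\tag{3.13}$$
The right side is $O(t^{-1-2b})$. ∎

## 4 Last-Iterate Upper Bounds for OMMWU

**Theorem 4.1 (A rate for every regular game).** For every regular game, every $0<\eta<1/2$ and every $\Psi_0\succ0$,
$$S(\Psi^*\|\Psi_t)+G(\Psi_t)+\|\Psi_t-\Psi^*\|^2=O(t^{-\theta}),\qquad\theta=\min\{1,\tfrac12+\eta\mu\}.$$
If $\mathcal K=0$, then moreover $\|\Psi_t-\Psi^*\|=O(1/t)$ and $G(\Psi_t)=O(1/t^2)$.

*Proof.* **Step 1: Construct a Lyapunov function.** Let $b^*$ be the supremum of the exponents $b$ with $n_t=O(t^{-b})$. Lemma 3.2 gives $b^*>0$. For any $0<b<\min\{b^*,1/2\}$, equation (3.10) holds at all large times. Taylor's formula and the skew-symmetry of $N$ give
$$\Delta\mathcal H(z_t)=\frac1t\,z_t\cdot Dz_t+\frac{h_t^2}2|Nz_t|^2+O(t^{-1-3b})=-\frac{\eta|Nz_t|^2+|q_t|^2}{2t}+O(t^{-1-3b}).$$

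Write $q=q^\parallel+q^0$, where $q^\parallel$ is the orthogonal projection onto the range of $C_0$. The derivative of $\kappa\cdot C_0^+q$ in the direction $Nz$ is $|q^\parallel|^2-|\kappa|^2$. Define
$$V_t=\mathcal H(z_t)+\frac{\kappa_t\cdot C_0^+q_t}{4\sqrt{\eta t}} .$$
Since $h_t/\sqrt{\eta t}=1/t$, we obtain
$$\Delta V_t=-\frac1{2t}\Big(\eta|Nz_t|^2+\tfrac12|\kappa_t|^2+\tfrac12|q_t^\parallel|^2+|q_t^0|^2\Big)+O(t^{-1-3b}).$$
Now $|Nz|^2\ge\mu(|\kappa|^2+|q^\parallel|^2)$, so the bracket is at least $\theta|z_t|^2$. Also $V_t=\frac12|z_t|^2(1+O(t^{-b}))$. Therefore
$$V_{t+1}\le(1-\theta/t)V_t+O(t^{-1-3b}).$$

**Step 2: Improve the exponent.** Suppose that $3b\ne\theta$. Multiplying by $(t+1)^\theta$ and summing gives $V_t=O(t^{-\min\{\theta,3b\}})$. By Lemma 3.4, $n_t^2$ obeys the same bound.

If $b^*<\theta/2$, taking $b$ close to $b^*$ contradicts the definition of $b^*$. We may therefore choose $\max\{\theta/3,1/4\}<b<\theta/2$, which gives $n_t^2=O(t^{-\theta})$.

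**Step 3: Bound the errors.** Lemma 3.1 gives $S_t=O(t^{-\theta})$, and Pinsker's inequality bounds the distance. We also have $\nu_t=O(t^{-1-\theta})$ and
$$|g_t|\lesssim|g_t^\perp|+|v_t|+\|\nu_t\|\lesssim t^{-1/2-2b}+t^{-1/2-\theta/2}\lesssim t^{-\theta}.$$
Lemma 2.1 now bounds the gap.

If $\mathcal K=0$, then $\theta=1$ and $J$ is invertible. Since $g_t$ and $v_t$ are $O(1/t)$, equation (2.3) gives $e_t=O(1/t)$. Then $\epsilon_t=O(t^{-2})$ by (3.3). The contracting recurrence (3.8) gives $g_t=g_t^\perp=O(t^{-2})$, and Lemma 2.1 gives $G(\Psi_t)=O(t^{-2})$. ∎

**Remark 4.2 (One qubit per player).** Every regular game with one qubit per player has $\mathcal K=0$. Indeed, Lemma 2.1 gives $\dim\mathcal K\le\dim\mathcal R$. Ranks $(1,1)$ give $\mathcal F=0$, and ranks $(2,2)$ give $\mathcal R=0$. Unequal ranks would give $\dim\mathcal K=3>2=\dim\mathcal R$. So the oscillation (1.2) cannot occur in regular games of the size considered in [SVX26].

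## 5 Matching Last-Iterate Lower Bounds

### 5.1 Exact asymptotics

**Theorem 5.1 (The exponent is exact).** Let the game be regular and nonresonant, and let $0<\eta<1/2$. Assume that $\eta\mu\le1/2$ or $\dim\mathcal K<\dim\mathcal R$. Then the limit
$$c(\Psi_0)=\lim_{t\to\infty}t^\theta S(\Psi^*\|\Psi_t)$$
exists for every $\Psi_0\succ0$. It is real-analytic in $\Psi_0$ and positive outside a relatively closed set of measure zero.

If $\eta\mu<1/2$ and $c(\Psi_0)>0$, then (1.2) holds with $c=c(\Psi_0)$ and some phase $\varphi$.

*Proof.* **Step 1: Average the damping and the cubic term.** The space of slow variables is the orthogonal sum of $\mathcal V_0=\ker N$ and the planes
$$\mathcal V_j=\operatorname{span}\{(k_j,0),\ (0,Ck_j/\sqrt{\mu_j})\},\qquad 1\le j\le d.$$
The kernel consists of the vectors $(0,q^0)$ and has dimension $\dim\mathcal R-\dim\mathcal K$. On $\mathcal V_j$, the flow $e^{sN}$ is a rotation of frequency $\sqrt{\mu_j}$.

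This flow acts on matrices by conjugation and on cubic forms by substitution. Both actions are diagonalizable with imaginary generators. So an object minus its average over $s\in\mathbb R$ lies in the range of the generator. In particular, if $\bar D$ is the average of $D$, then $D-\bar D=N\Xi-\Xi N$ for some real matrix $\Xi$.

Since the frequencies are distinct, $\bar D$ preserves each $\mathcal V_j$. For $j\ge1$, the compression of $D$ to $\mathcal V_j$ is $-\eta\mu_jI-\operatorname{diag}(0,\frac12)$. Hence
$$\bar D|_{\mathcal V_j}=-(\eta\mu_j+\tfrac14)I\quad(j\ge1),\qquad \bar D|_{\mathcal V_0}=-\tfrac12I+\text{(skew-symmetric)}.$$

Let $\mathcal H_3$ be the cubic part of $\mathcal H$. By nonresonance, the invariant cubic forms are spanned by cubics in $q^0$ and by products of a linear form in $q^0$ with the squared norm on one plane $\mathcal V_j$. All of these are odd in $q$.

However, the reflection $q\mapsto-q$ fixes $\mathcal H_3$ and conjugates $N$ to $-N$. The average of $\mathcal H_3$ is thus also even in $q$, so it vanishes. Therefore $\mathcal H_3(z)=\nabla\mathcal G(z)\cdot Nz$ for a real cubic form $\mathcal G$.

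**Step 2: Pass to normal form.** Define
$$\zeta_t=z_t-N\nabla\mathcal G(z_t)+\frac{\Xi z_t}{\sqrt{\eta t}},\qquad \mathcal T_t=I+h_tN+\frac{\bar D}t .$$
Substitute (3.10) into $\Delta\zeta_t-h_tN\zeta_t$. The quadratic terms of order $h_t$ cancel because $\nabla\mathcal H_3=\nabla^2\mathcal G\,Nz-N\nabla\mathcal G$. The linear terms of order $1/t$ sum to $(D+\Xi N-N\Xi)z_t/t=\bar Dz_t/t$. Hence
$$\zeta_{t+1}=\mathcal T_t\zeta_t+O\big(|r_t|+t^{-1/2}|z_t|^3+t^{-1}|z_t|^2+t^{-3/2}|z_t|\big).\tag{5.1}$$
Put $\theta_0=1$ and $\theta_j=\frac12+\eta\mu_j$ for $j\ge1$. Step 1 gives
$$\mathcal T_t^{\mathsf T}\mathcal T_t=(1-\theta_j/t)I+O(t^{-2})\quad\text{on }\mathcal V_j.\tag{5.2}$$
Let $\mathcal P$ be the orthogonal projection onto the sum of the $\mathcal V_j$ with $\theta_j=\theta$. Our hypothesis ensures that $\mathcal P\ne0$. Set $I_t=\frac12\zeta_t\cdot\mathcal P\zeta_t$.

**Step 3: Control complex runs uniformly.** Let $a=\theta/2\in(1/4,1/2]$. Choose $b<a$ such that $\delta=3b-a-\frac12>0$; then $\delta<1/2$.

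We claim that for each $L$ there is a time $T_0$ with the following property. Every complex run that is $b$-prepared at $T\ge T_0$ and has $n_T<LT^{-a}$ is defined forever and satisfies
$$n_t=O(t^{-a}),\qquad |t^\theta I_t-c|=O(t^{-\delta})\quad(t\ge T+2)\tag{5.3}$$
for some $c\in\mathbb C$. The constants depend only on the game, $\eta$, $b$ and $L$.

Suppose that $n_t\le t^{-b}$ on $[T,T']$. By Lemma 3.3, each step changes $(u_t,q_t)$ by $O(t^{-1/2-b})=o(t^{-a})$. This handles the first two steps. After them, (5.1) and (5.2) give
$$|\zeta_{t+1}|\le\big(1-a/t+O(t^{-2})\big)|\zeta_t|+O(t^{-1-a-\delta}).$$
So $\zeta_t=O(t^{-a})$. By Lemma 3.4, $n_t=O(t^{-a})$ up to time $T'$, and hence at time $T'+1$.

For large $T_0$, this bound is smaller than $t^{-b}$. Lemma 3.1 then applies at time $T'+1$, so the normalizing traces are nonzero and the induction continues. Finally,
$$I_{t+1}=(1-\theta/t)I_t+O(t^{-1-\theta-\delta}),$$
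so $\Delta(t^\theta I_t)=O(t^{-1-\delta})$. This proves (5.3).

**Step 4: Identify the limit and prove analyticity.** By the proof of Theorem 4.1 and Lemma 3.3(2), the run from any $\Psi_0\succ0$ satisfies the hypotheses of Step 3 for some $L$ and all large $T$. The components with $\theta_j>\theta$ contract faster, so (5.1) and (5.2) give $(I-\mathcal P)\zeta_t=o(t^{-a})$. By Lemmas 3.1 and 3.4,
$$S_t=\tfrac12|\zeta_t|^2+o(t^{-\theta})=I_t+o(t^{-\theta}).$$
Thus $t^\theta S_t\to c$.

Fix one such $T$. The hypotheses of Step 3 are strict inequalities, so they persist on a complex neighborhood of the initial score. There the functions $t^\theta I_t$ are holomorphic and converge uniformly. Hence $c(\Psi_0)$ is real-analytic.

**Step 5: Find an initialization with $c>0$.** Choose a real unit vector $z^\circ$ in the range of $\mathcal P$. For large $T$, define a Hermitian score $H_T$ by
$$z_T=T^{-a}z^\circ,\qquad u_T^\perp=\psi(z_T)+\frac{J^+C^{\mathsf T}q_T}{\sqrt{\eta T}},\qquad M_T=0,$$
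and set $H_{T-1}=H_T$. By (3.2), up to errors $O(T^{-1/2-2a})$, we have $v_T=q_T/\sqrt{\eta T}$ and $x_T^\perp=J^+C^{\mathsf T}v_T$. Hence $g_{T-1}^\perp=g_T^\perp=O(T^{-1/2-2a})$. Also $M_{T-1}=O(1/T)$.

The run is therefore $b$-prepared, and Step 3 applies with $L=2$. Since $z_{T+2}=z_T+o(T^{-a})$, equation (5.3) gives $c=\frac12+o(1)$ as $T\to\infty$.

This run is a time shift of the OMMWU run initialized at $\Lambda(H_T)$, and a time shift does not change $\lim t^\theta S_t$. So $c$ is not identically zero. It is analytic on a connected domain, and its zero set therefore has measure zero.

**Step 6: Compute the phase.** Let $\eta\mu<1/2$ and $c>0$. Then $\mathcal P$ projects onto $\mathcal V_1$. Let $(\zeta'_t,\zeta''_t)$ be the coordinates of $\mathcal P\zeta_t$ in the basis of Step 1, and put $\omega_t=\zeta'_t-i\zeta''_t$. We have $|\omega_t|\sim\sqrt{2c}\,t^{-a}$, so (5.1) gives
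$$\frac{\omega_{t+1}}{\omega_t}=1+i\sqrt{\frac{\eta\mu}t}-\frac{\eta\mu+1/4}t+O(t^{-1-\delta}).$$
The argument of this ratio is $\sqrt{\eta\mu/t}+O(t^{-1-\delta})$. Summing the arguments yields
$$\omega_t=\sqrt{2c}\,t^{-a}\big(e^{i\varphi_t}+o(1)\big),\qquad\varphi_t=2\sqrt{\eta\mu t}+\varphi.\tag{5.4}$$
By (3.2) and Step 4, $e_t=\zeta'_tk_1+o(t^{-a})$. This proves (1.2). ∎

**Corollary 5.2 (Iteration complexity).** In Theorem 5.1, suppose that $\eta\mu<1/2$ and $c(\Psi_0)>0$. Then
$$G(\Psi_t)\gtrsim t^{-3/4-\eta\mu/2}\qquad\text{for every }t\ge1 .$$
The first time with gap at most $\varepsilon$ is $\Omega(\varepsilon^{-4/(3+2\eta\mu)})$. The last time with gap above $\varepsilon$ is $\Theta(\varepsilon^{-2/(1+2\eta\mu)})$.

*Proof.* By (2.3), (3.2) and (5.4),
$$k_1\cdot g_t=\sqrt{2c\mu/\eta}\;t^{-1/2-a}\big(\sin\varphi_t+o(1)\big).$$
For large $t$, Lemma 2.1 therefore gives $G(\Psi_t)\gtrsim t^{-1/2-a}$ whenever $|\sin\varphi_t|\ge1/2$. By (1.2), it gives $G(\Psi_t)\gtrsim t^{-2a}\ge t^{-1/2-a}$ whenever $|\cos\varphi_t|\ge1/2$. One of these cases always holds. The finitely many earlier gaps are positive, because $\Psi_t\succ0$ while $\Psi^*$ is singular ($\dim\mathcal R\ge\dim\mathcal K>0$).

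The second case occurs in every interval $[T,2T]$ with $T$ large. Together with Theorem 4.1, this determines the last time with gap above $\varepsilon$. ∎

### 5.2 Explicit games from the maximally mixed state

**Game construction.** Alice has a qutrit and Bob has a qubit, with Pauli matrices $X,Y,Z$. Let $P=|0\rangle\langle0|$, $Q=I-P$ and
$$\Sigma_1=|0\rangle\langle1|+|1\rangle\langle0|,\qquad\Sigma_2=|0\rangle\langle2|+|2\rangle\langle0|,\qquad\Sigma_3=i|2\rangle\langle0|-i|0\rangle\langle2|.$$
For $0<\gamma\le1/4$ and $0<\lambda\le1/8$, define
$$U_{\gamma,\lambda}=\gamma\,Q\otimes I+\lambda\Big[\Sigma_1\otimes\big(Z-\tfrac12I\big)+\Sigma_2\otimes X+\tfrac32\,\Sigma_3\otimes Y\Big].$$
Its operator norm is at most $\gamma+4\lambda<1$. Alice's equilibrium state will be pure, so she can respond to Bob only by rotating it.

**Theorem 5.3 (An open set of slow games).** The game $U_{\gamma,\lambda}$ is regular and nonresonant, with $\mu=3\lambda^2/(2\gamma)$. Suppose that $0<\eta<1/2$ and $\eta\mu<1/2$. Then the run from $(I/3,I/2)$ has $c>0$, so (1.2) and Corollary 5.2 apply. The same holds for every sufficiently close payoff observable, with its own value of $\mu$.

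*Proof.* **Step 1: Identify the equilibrium and the exponent.** Let $\beta^*=\operatorname{diag}(3/4,1/4)$. Then $A(\beta^*)=\gamma Q$ and $B(P)=0$, so $(P,\beta^*)$ is a strictly complementary equilibrium with value zero.

Every optimal $\alpha$ has $\operatorname{Tr}[Q\alpha]=0$ and therefore equals $P$. Every optimal $\beta$ has $A(\beta)\succeq0$. Since $A(\beta)_{00}=0$, the off-diagonal block of $A(\beta)$ vanishes, which forces $\beta=\beta^*$.

Here $J=0$, and $\mathcal K$ consists of Bob's directions $\frac12(k_XX+k_YY+k_ZZ)$. The squared norm and the form (2.2) are, respectively,
$$\tfrac43k_Z^2+(\log3)(k_X^2+k_Y^2)\qquad\text{and}\qquad\frac{2\lambda^2}\gamma\Big(k_Z^2+k_X^2+\tfrac94k_Y^2\Big).$$
Hence
$$(\mu_1,\mu_2,\mu_3)=\frac{3\lambda^2}{2\gamma}\Big(1,\ \frac4{3\log3},\ \frac3{\log3}\Big).$$
Since $\mu_1<\mu_2<\mu_3<4\mu_1$, the game is nonresonant.

**Step 2: Show that the trajectory cannot collapse.** By induction, Alice's score is $-\eta\gamma tQ+\pi_t\Sigma_1$ and Bob's is $(\operatorname{artanh}\frac12+\upsilon_t)Z$, up to scalars. The vector $y_t=(\upsilon_t,\pi_t)$ satisfies $y_0\ne0$ and
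$$\Delta y_t=2j_t-j_{t-1},\qquad j_t=\eta\lambda\big(\operatorname{Tr}[\Sigma_1\alpha_t],\ \tfrac12-\operatorname{Tr}[Z\beta_t]\big).$$
With $s=\eta\gamma t/2$ and $R=\sqrt{s^2+\pi_t^2}$, direct exponentiation gives, for $t\ge1$,
$$\operatorname{Tr}[\Sigma_1\alpha_t]=\frac{\pi_t}R\cdot\frac{2\sinh R}{2\cosh R+e^{-s}}.\tag{5.5}$$
This is at most $|\pi_t|$ in absolute value, and $\tanh$ is $1$-Lipschitz. Hence $|j_t|\le|y_t|/16$.

If $|y_{t-1}|\le2|y_t|$, then $|\Delta y_t|\le|y_t|/4$. Starting from $y_{-1}=y_0$, induction gives $0<|y_{t-1}|\le2|y_t|$ for all $t$.

The vector $z_t$ lies in $\mathcal V_1$, and its coordinates are fixed nonzero multiples of $\upsilon_t$ and $\pi_t/\sqrt t$. So $|z_t|\gtrsim|y_t|/\sqrt t$. By (5.5), $|\Delta\upsilon_{t-1}|\lesssim|y_t|/t$. Together these bounds give
$$0<|z_{t-1}|\lesssim|z_t|.\tag{5.6}$$

**Step 3: Prove that $c>0$.** In this game $\widetilde J=0$ and $\mathcal H=\phi(u)+\frac12|q|^2$. The identities $g=-C^{\mathsf T}v$, $g'=Cx$ and $x=\nabla\phi(u)$ are exact. Since $\pi_t=O(\sqrt t)$, equation (5.5) gives $\sqrt\tau\,v_t=(1+O(1/t))q_t$. The error in (3.11) is therefore $\xi'_t=O(t^{-3/2}|z_t|)$.

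By (3.13) and (5.6), $r_t=O(t^{-1}|z_t|^2+t^{-3/2}|z_t|)$. Using $|z_t|^2=O(t^{-1/2-\eta\mu})$ in (5.1), we obtain
$$\zeta_{t+1}=\mathcal T_t\zeta_t+O(t^{-1-\eta\mu}|z_t|).$$
Since $|\mathcal P\zeta_t|\sim|z_t|>0$, it follows for large $t$ that
$$I_{t+1}/I_t=1-\theta/t+O(t^{-1-\eta\mu}).$$
The errors are summable, so $t^\theta I_t$ has a positive limit.

**Step 4: Perturb the payoff.** By compactness, every equilibrium of a nearby game is close to $(P,\beta^*)$. Bob's state thus has full rank, and Alice's slack has rank two. The equilibrium is strictly complementary, and the kernel of this slack determines Alice's optimal state. Two optimal states of Bob differ by an element of $\ker C$, and $C$ remains injective. So nearby games are regular, and their equilibria vary continuously.

All these games have $J=0$. The bases, the $\mu_j$ and the solutions $\Xi,\mathcal G$ can be chosen continuously. Nonresonance and the inequality $\eta\mu<1/2$ persist. The contour integral in Lemma 3.1 is jointly continuous in the game and its arguments. Consequently, for fixed $b$ and $L$, the time $T_0$ and the constants in (5.3) are uniform on a neighborhood of $U_{\gamma,\lambda}$.

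Choose $T$ so large that the maximally mixed run of $U_{\gamma,\lambda}$ satisfies the hypotheses leading to (5.3), and $(T+2)^\theta I_{T+2}$ exceeds the uniform error bound there. This is possible because $c>0$. These finitely many strict inequalities persist for nearby games, which therefore also have $c>0$. ∎

The ratio $3\lambda^2/(2\gamma)$ takes every positive value. For each fixed $\eta$, this family therefore realizes every exponent $\theta\in(1/2,1)$.

**Remark 5.4 (Scope of the results).** The constants depend on the game and the initialization, consistently with the absence of a uniform rate [SVX25]. Nonresonance is used only for the lower bounds. When $\eta\mu\ge1/2$, Theorem 5.1 establishes sharpness only for relative entropy; the gap and squared distance may decay faster.

## 6 Conclusion and Discussion

Uniqueness and strict complementarity guarantee last-iterate gap $o(t^{-1/2})$ for OMMWU, and no larger exponent holds for all such games. For nonresonant games below the threshold $\eta\mu=1/2$, the exact exponent is $\frac12+\eta\mu$ from almost every initialization. It varies continuously with the payoff and the step size while the equilibrium ranks stay fixed.

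In particular, take any nonresonant regular game whose equilibrium ranks differ, and any sufficiently small step size. From almost every initialization, every sufficiently late iterate has a larger gap than the running average. This reverses the comparison in classical games and in the one-qubit example of [SVX26].

We have not determined the exact rate in resonant games, where quadratic terms can move energy between modes with different damping. Games with several equilibria, or without strict complementarity, also lie outside our analysis.
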